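# Many Curves Fit the Same Noisy Data: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arora and Khot showed that a sample from a mixture of two bounded degree $d$ polynomials can have $\exp(d^{0.5-\epsilon})$ mutually distant explanations, each a bounded degree $d$ polynomial that passes within $\delta=d^{-\epsilon}$ of half the points. We give a short, self-contained proof. The earlier proofs construct polynomial bumps and estimate their tails. We replace these estimates by one observation: among nonnegative numbers that sum to $1$, only the largest can exceed $1/2$.

The same argument gives $2^{\Omega(d/\log(1/\delta))}$ polynomials, any two at $\ell_\infty$ distance exactly $2$. It also covers exponentially small $\delta$, for which Arora and Khot needed a second construction.

## 1 Introduction

This paper concerns the number of solutions to the following problem of Arora and Khot [1]. As in their paper, "degree $d$" means degree at most $d$, the norm $\|\cdot\|_\infty$ is taken over $[-1,1]$, and a real polynomial $h$ is *well-behaved* if $\|h\|_\infty\le 1$.

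**Definition 1** *(Fitting)* A polynomial $h$ *fits* a datapoint $(x,y)$ with tolerance $\delta$ if $|h(x)-y|\le\delta$. It is *$(\rho,\delta)$-fitting* for a sample if it fits at least a $\rho$ fraction of the datapoints. The reconstruction problem asks for all $(\rho,\delta)$-fitting well-behaved polynomials of degree $d$, up to a small error in $\ell_\infty$.

**Definition 2** *(Mixtures)* A datapoint from the *mixture* of $g_1$ and $g_2$ is a pair $(x,\,g_s(x)+e)$, where $x\in[-1,1]$ and $s\in\{1,2\}$ are random. The *noise* $e$ is chosen by an adversary, subject to $|e|\le\delta$.

For $\delta=0$, Sudan's algorithm [7] lists the solutions in polynomial time. The main result of [1] rules out such an algorithm for $\delta>0$, because the list can be too long.

**Theorem 1** ([1, Theorem 3]) *Let $\epsilon>0$ and let $d$ be sufficiently large. There are explicit well-behaved degree $d$ polynomials $g_1,g_2$ such that the following holds for all $\delta>d^{-\epsilon}$. A sample of any size from their mixture, with the adversary's choice of noise, admits $\exp(d^{0.5-\epsilon})$ well-behaved $(1/2,\delta)$-fitting polynomials of degree $d$, with pairwise $\ell_\infty$ distances $2-o(1)$.*

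We prove the following stronger statement.

**Theorem 2** *Let $n,k$ be positive integers and let $d\ge 2nk$. There is an explicit well-behaved degree $d$ polynomial $g$ such that the following holds for all $\delta\ge 2^{2-k}$. Every finite sample from the mixture of $g$ and $-g$ with noise at most $\delta-2^{2-k}$ admits $2^{n-1}$ well-behaved $(1/2,\delta)$-fitting polynomials of degree $d$, with pairwise $\ell_\infty$ distances exactly $2$.*

Theorem 1 follows by taking $n=k=\lfloor\sqrt{d/2}\rfloor$, since for large $d$ we have $2^{n-1}\ge\exp(d^{0.5-\epsilon})$ and $2^{2-k}=o(d^{-\epsilon})$. The adversary in [1] uses one particular noise pattern. Ours may add no noise, or any noise up to $(1-o(1))\delta$.

The same choice of $n$ and $k$ gives $\exp(d^\epsilon)$ solutions at $\delta=\exp(-d^\epsilon)$, for each $\epsilon<1/2$ and large $d$. This is proved separately, for small $\epsilon$, in [1, Section 8]. In general, for $\delta\le 1/2$ we may take $k=\lceil\log_2(8/\delta)\rceil$ and $n=\lfloor d/(2k)\rfloor$. If $d\ge 4k$, this gives $2^{\Omega(d/\log(1/\delta))}$ solutions for any noise up to $\delta/2$.

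The algorithmic side of the problem was developed by Guruswami and Zuckerman [4] and by Kane, Karmalkar and Price [5]. The latter paper also contains the simplest earlier proof of the lower bound that we know [5, Lemmas 5.2 and 5.3, Theorem 5.8]. It is phrased in terms of outliers, and after rescaling it gives $2^{\Omega(d\sqrt\delta)}$ solutions.

### 1.1 The techniques used

We keep the plan of Arora and Khot, which is to find $n$ polynomials with almost disjoint supports and add them with arbitrary signs. The work lies in finding these polynomials.

Arora and Khot approximate tent functions by Bernstein polynomials. They use a quantitative Weierstrass theorem near each tent and a Chernoff bound away from it. For very small $\delta$ they turn to a higher-order Jackson theorem and Markov's inequality. Kane, Karmalkar and Price construct, for each point $b$, a polynomial that peaks at $b$ and is bounded by $2/(d|x-b|)$. They square these polynomials, place them on a grid, and sum the tails. In both bump constructions one must track the distance from $x$ to each peak, and the sums are shown to be bounded by $1$ only up to an error term.

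We start instead from nonnegative polynomials that sum to $1$, each of which attains the value $1$, and raise them to the $k$th power. At every point all but one of them are at most $1/2$, so the powers have almost disjoint supports. We never ask where the peaks are or how fast the polynomials decay. The same identity also makes the signed sums well-behaved and puts them at distance $2$.

The ingredients are classical. The partition of unity is due to Fejér [3]. Using such polynomials to interpolate signs with norm $1$ is a standard device (see [8] for a recent instance), and powers of Fejér's kernel are familiar as Jackson kernels [2, Chapter 7]. Our contribution is to use the partition of unity in place of the tail estimates.

## 2 A partition of unity

The polynomials in the next lemma are the fundamental polynomials of Hermite–Fejér interpolation at the Chebyshev nodes. The proof needs only a geometric sum and the Chebyshev polynomial $T_t$, which has degree $t$ and satisfies $T_t(\cos\theta)=\cos t\theta$.

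**Lemma 3** (Fejér) *For every $n\ge1$ there are explicit polynomials $p_1,\dots,p_n$ of degree less than $2n$ and points $a_1,\dots,a_n\in[-1,1]$ such that, on $[-1,1]$,*

$$p_j\ge 0,\qquad \sum_{j=1}^n p_j=1,\qquad p_j(a_j)=1.$$

**Proof:** Put $N=2n$, $\theta_j=(2j-1)\pi/N$ and $a_j=\cos\theta_j$. Define

$$F(\theta)=\Big|\frac1N\sum_{r=1}^{N}e^{ir\theta}\Big|^2=\frac1{N^2}\sum_{r,s=1}^{N}\cos\big((r-s)\theta\big),$$

$$p_j(x)=\frac1{N^2}\sum_{r,s=1}^{N}2\cos\big((r-s)\theta_j\big)\,T_{|r-s|}(x). \tag{1}$$

By the addition formula for the cosine, $p_j(\cos\theta)=F(\theta-\theta_j)+F(\theta+\theta_j)$. Hence $p_j\ge0$ and $p_j(a_j)\ge F(0)=1$.

The $N$ angles $\pm\theta_j$ are equally spaced around the circle, so $\sum_j(e^{it\theta_j}+e^{-it\theta_j})=0$ for every integer $t$ with $0<|t|<N$. Thus, when we sum (1) over $j$, only the terms with $r=s$ remain, and $\sum_jp_j=2nN/N^2=1$. This also forces $p_j(a_j)=1$. $\square$

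## 3 The counter-example

**Proof of Theorem 2:** Take $p_1,\dots,p_n$ from Lemma 3, and for $v\in\{-1,1\}^n$ put

$$g=\sum_{j=1}^n p_j^{\,k},\qquad h_v=\sum_{j=1}^n v_j\,p_j^{\,k}.$$

These polynomials have degree less than $2nk\le d$. They are well-behaved because $\sum_j p_j^k\le\sum_j p_j=1$. At $a_j$ the polynomial $p_j$ equals $1$ and the others vanish, so $h_v(a_j)=v_j$. Hence $\|h_v-h_w\|_\infty=2$ whenever $v\ne w$.

Fix $x\in[-1,1]$ and choose $j$ with $p_j(x)$ largest. Then $p_l(x)\le1/2$ for all $l\neq j$, so

$$|h_v(x)-v_j\,g(x)|\;\le\;2\sum_{l\ne j}p_l(x)^k\;\le\;2\cdot2^{1-k}\sum_{l\ne j}p_l(x)\;\le\;2^{2-k}. \tag{2}$$

If $(x,y)$ is a datapoint, then $y$ is within $\delta-2^{2-k}$ of $g(x)$ or $-g(x)$. By (2), it is within $\delta$ of $h_v(x)$ or $-h_v(x)=h_{-v}(x)$. So $h_v$ and $h_{-v}$ between them fit the whole sample, and one of the two fits at least half of it. There are $2^{n-1}$ such pairs. $\square$

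### 3.1 Remarks on the counter-example

Theorems 1 and 2 are now proved, and neither depends on the remarks below.

**Remark 1** *(Outliers).* In the model of [5], each datapoint is an arbitrary outlier with probability $1/2$, and otherwise lies within $\sigma$ of a hidden polynomial. An algorithm must output a list that, with probability $3/4$, contains a polynomial within $C\sigma$ of the hidden one. Their reduction applies to our family as follows.

Given $C\ge2$, let $k=\lceil\log_2(8C)\rceil$, $\sigma=2^{2-k}$ and $n=\lfloor d/(2k)\rfloor$, and assume $d\ge2k$. Hide $h_v$. By (2), one of $\pm g(x)$ is within $\sigma$ of $h_v(x)$. Report that value at inliers and the other at outliers. The distribution of the data is then independent of $v$. No polynomial is within $C\sigma\le1/2$ of two different $h_v$, so the expected list size is at least $\frac34 2^n$. The exponent is $\Omega(d/\log C)$, compared with $\Omega(d/\sqrt C)$ in [5, Theorem 5.8].

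**Remark 2** *(Parabolas in place of Lemma 3).* If only Theorem 1 is wanted, one can trade the lemma for a crude tail estimate, using Landau's kernel [6]. Let $c_j=-1+(2j-1)/n$ and $k=\lfloor d/2\rfloor$, and put

$$b_j(x)=\big(1-(x-c_j)^2/4\big)^k,\qquad \eta=n\,e^{-k/(4n^2)}.$$

Every centre except the one nearest to $x$ is at distance at least $1/n$ from $x$, so the corresponding $b_j(x)$ sum to at most $\eta$. Replace $p_j^k$ by $b_j/(1+\eta)$ in the proof above. The signed sums are well-behaved, their distances are at least $2(1-\eta)/(1+\eta)$, and the left side of (2) is at most $2\eta$. For $\epsilon<1/2$ and $n=\lceil2d^{0.5-\epsilon}\rceil+1$ we get $\eta=\exp(-\Omega(d^{2\epsilon}))$, which suffices. This variant does not go beyond $n\approx\sqrt d$.

**Remark 3** *(A margin in the noise is necessary).* No pair $g_1,g_2$ satisfies Theorem 1 for *all* noise patterns of size exactly $\delta$, when $\delta$ is small. To see this, let $x$ be uniform and let the noise be $\pm\delta$ according to a fair coin. Consider a well-behaved $h\ne g_2$ of degree $d$ with $\|h-g_1\|_\infty>3\delta$.

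For each $s$ and all but finitely many $x$, the polynomial $h$ fits at most one of the two values $g_s(x)\pm\delta$. By Markov's inequality, $\|f'\|_\infty\le d^2\|f\|_\infty$ for $f$ of degree $d$, so $|h-g_1|>2\delta$ on an interval of length $\delta/(2d^2)$. There $h$ fits neither of $g_1(x)\pm\delta$. Hence $h$ fits a random datapoint with probability at most $1/2-\delta/(16d^2)$.

The sets $\{(x,y):|h(x)-y|\le\delta\}$ are intersections of two halfspaces in the coordinates $(x,\dots,x^d,y)$. They therefore have finite VC dimension, and their empirical frequencies converge uniformly to their probabilities [9]. So for a large sample, with high probability, every well-behaved $(1/2,\delta)$-fitting polynomial other than $g_2$ lies within $3\delta$ of $g_1$.

## 4 Conclusions

Both list-size lower bounds of Arora and Khot follow from inequality (2), applied to one classical partition of unity.

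The resulting count is close to the largest possible. If well-behaved degree $d$ polynomials are pairwise at distance $2$, the open unit balls around them are disjoint and lie in a ball of radius $2$ in a space of dimension $d+1$. Comparing volumes shows that there are at most $2^{d+1}$ of them. The exponent $\Omega(d/\log(1/\delta))$ is therefore optimal up to a factor $O(\log(1/\delta))$, which is $O(\log d)$ at $\delta=d^{-\epsilon}$.
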